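# The Sample Complexity of Timing as an Action

Claude

*Autonomous unpublished manuscript*

## Abstract

In the timing-as-an-action model of Zhou et al. (2024), an agent pays $C$ to observe one of $S$ states, and then commits to one of $A$ actions for up to $K$ unobserved steps. We determine the minimax rates of this model in the generative setting. With $n$ samples per state, action and delay, the $k$-step transitions can be learned at rate $\sqrt{S/(nk)}$, and no faster. With freely chosen queries and effective horizon $H$, the number of samples needed for an $\epsilon$-optimal policy is
$$\widetilde\Theta\left(\frac{SAH^3}{\min\{1+C,K,H\}\,\epsilon^2}\right)$$
for all $\epsilon$ up to a constant multiple of $H$. Costly observations therefore make learning easier, and a learner that ignores the structure of delays can lose a factor of order $K$. We also find the minimax rate for policy learning when all delays are sampled equally. It has a threshold at $C\approx H$.

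## 1 INTRODUCTION

A clinic that wants to learn how often to see its patients pays for visits twice. They will be expensive once the learned schedule is in use, and they are expensive now, because every data point is itself a visit. A follow-up after six months and a follow-up after one month describe the same underlying disease, so each ought to be informative about the other. How much does this save, and which follow-up intervals should the clinic study?

Zhou et al. (2024) formalized this problem. Given $n$ samples of every state, action and delay, they bound the $\ell_1$ error of a timing-aware maximum likelihood estimate by $S\sqrt{A\log(K/\delta)/n}$, up to further logarithms (their Lemma 3). Passed through their Lemma 4 and Proposition 1, this certifies an $\epsilon$-optimal policy only once $n\gtrsim S^3A^2KH^4/\epsilon^2$. Their case for timing awareness compares two upper bounds. Plain empirical frequencies, with error $\sqrt{(S+\log(AK/\delta))/n}$, already do at least as well as both. The statistical value of the delay structure has thus remained open.

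In this work, we give matching upper and lower bounds. For model estimation, we improve on empirical frequencies by a factor $\sqrt k$ at delay $k$, which is optimal (Theorem 1). For policy learning, we find the minimax number of queries up to logarithms, for every $C$ and $K$ (Theorem 2). We then prove a separation from all timing-naive learners (Proposition 1). Finally, we find the minimax rate for policy learning under the sampling design of Zhou et al., outside a window around $C=H$ (Theorem 3).

## 2 TIMING-AS-AN-ACTION

**Timing-as-an-action MDP** We follow Zhou et al. (2024). There are $S$ states, $A$ actions, and delays $\mathcal K=\{1,\dots,K\}$. The one-step transition matrices $P_a$ and rewards $R(s,a)\in[0,1]$ are unknown. The cost $C\ge0$ and discount $\gamma\in[1/2,1)$ are known, and $H=1/(1-\gamma)$. A *triple* $x=(s,a,k)$ repeats action $a$ for $k$ steps from $s_0=s$. The agent sees only
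$$s'=s_k\sim P_{a,k}(\cdot|s):=P_a^k(\cdot|s),\qquad g=-C+\sum_{j<k}\gamma^jR(s_j,a).$$
We write $G(x)=\mathbb E[g]$ and $h_k=\sum_{j<k}\gamma^j$. The *gross reward* $g+C$ lies in $[0,h_k]$.

**Value functions** A policy $\pi$ maps each state to a distribution over pairs $(a,k)$. Its value is $V^\pi(s)=\mathbb E\sum_{i\ge0}\gamma^{k_0+\dots+k_{i-1}}g_i$, and $V^*=\max_\pi V^\pi$. A learner is *$(\epsilon,\delta)$-correct* if, in every MDP, its output satisfies $\|V^*-V^\pi\|_\infty\le\epsilon$ with probability at least $1-\delta$.

**Definition 1** (Generative setting). *A query at $x$ returns an independent draw of $(s',g)$. A sweep consists of one query at each of the $SAK$ triples. In the uniform design, the learner receives $n$ sweeps. In the free design, it chooses its queries, possibly adaptively.*

The uniform design is the setting of Zhou et al. Throughout,
$$\ell=\min\{1+C,K,H\},\qquad d=\lfloor\log_2K\rfloor+1,\qquad \Lambda=\log\frac{SAKH^2}{\epsilon\delta}.$$
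The notation $\widetilde O,\widetilde\Theta$ hides powers of $\Lambda$, and no dependence on $C$.

## 3 RELATED WORK

For ordinary discounted MDPs, the generative sample complexity is $\widetilde\Theta(SAH^3/\epsilon^2)$ (Azar et al., 2013; Li et al., 2024). Zurek and Chen (2026) settle it up to constants for nonadaptive sampling. For stochastic shortest path problems with optimal cost at most $B$ and step costs at least $c_{\min}$, Chen et al. (2023) obtain the rate $SAB^3/(c_{\min}\epsilon^2)$. The principle that a cost floor shortens the horizon is theirs. For the cost form in Section 4.1, with $AK$ composite actions, their rate reads $SAKH^3/(\ell\epsilon^2)$. We remove the factor $K$ by sharing samples among delays. Sharing makes the rows of the empirical model dependent, so the leave-one-out arguments of Li et al. and of Zurek and Chen do not apply directly.

Our planner is closest to that of Chen, Lu and Zhang (2026) for discounted MDPs, which builds on variance reduction (Sidford et al., 2018) and truncated updates (Jin et al., 2024). Its main ingredients appear in their work: slowly moving optimistic iterates, dyadic estimates of their differences, and a variance-corrected score for extracting a stationary policy. We give a self-contained version for shortest path problems with dependent samples and delay-dependent cost floors. Joining short walks into long ones is also a known device in distributed computing (Das Sarma et al., 2013; Łącki et al., 2020). Our lower bounds use the usual bandit change of measure (Kaufmann et al., 2016), on instances designed to limit what long delays reveal.

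Related models include action persistence (Metelli et al., 2020), paid observations (Nam et al., 2021), and action-triggered observations (Ryabchenko and Mou, 2025). We know of no earlier minimax rates for multi-step queries in the present model.

## 4 METHODS

### 4.1 Timing-as-an-action Cost Form

Every policy pays at least the observation costs of always choosing delay $K$. What matters is the *surcharge* over that baseline,
$$C_k=C(1-h_k/h_K)\ge0.$$
Introduce a terminal state $\dagger$, and give $x=(s,a,k)$ the cost and transition law
$$c_x=2h_k+C_k-(G(x)+C),\qquad p_x=\gamma^kP_{a,k}(\cdot|s)+(1-\gamma^k)\mathbf 1_\dagger. \tag{1}$$
Let $J^\pi$ be the expected total cost until $\dagger$, and $J^*=\min_\pi J^\pi$. Let $U^\pi$ be the expected discounted sum of gross rewards minus surcharges, and $U^*=\max_\pi U^\pi$.

**Lemma 1.**

1. *$U^\pi=V^\pi+CH/h_K=2H-J^\pi$, and $0\le U^*\le H$.*
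2. *$c_x\ge h_k+C_k\ge\max\{1,\ell/2\}$.*
3. *Fix $\beta\in(0,1)$. Call $k$ short if $k<\beta K/2$, and long otherwise. Short delays have $c_x\ge\min\{H,C/2\}$, and long delays have $c_x\ge\beta\min\{K,H\}/4$. If $C\ge(1+\beta)H$, deleting the short delays does not change $V^*$.*

Since $J^*\le2H$, an optimal policy makes $O(H/\ell)$ discounted decisions, although it may still use delay one.

### 4.2 Learning Algorithms

#### 4.2.1 Splicing

Suppose we hold one query at every $(s,a)$ for each of several *distinct* delays $j_1,\dots,j_r$ with sum $k$. To *splice* them, start at $s_0=s$, let $(s_i,g_i)$ be the stored answer at $(s_{i-1},a,j_i)$, and return
$$\Big(s_r,\ -C+\sum_{i=1}^r\gamma^{j_1+\dots+j_{i-1}}(g_i+C)\Big).$$
A *table* for a set of delays holds one entry for every triple with such a delay. Each entry must have the law of a query at its triple, but the entries of a table may be dependent.

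**Lemma 2.**

1. *One sweep yields $\lceil k/2\rceil$ independent samples of any given triple $(s,a,k)$.*
2. *$SAd$ queries yield one table for all of $\mathcal K$.*
3. *For $0<k_0\le K$, one sweep yields at least $\max\{1,k_0/(8d^2)\}$ independent tables for the delays $k\ge k_0$.*

#### 4.2.2 Planning from tables

Algorithm 1 offers a prize $t$ for reaching $\dagger$ and increases it by one in each round. The label $W_t(s)$ is an optimistic estimate of the prize minus the cost of getting there, measured in a unit $\rho$.

The input is a set of allowed delays that contains $K$, divided into groups. Group $i$ has a floor $\ell_i\in[1/2,2H]$, with $c_x\ge\ell_i$ for all its triples, and its own stream of tables. All tables are independent. Set
$$\eta=\frac{\epsilon}{60H},\qquad \rho=\eta\min_i\ell_i,\qquad \tau_x=\frac{\eta\ell_i}{\rho}\ge1\quad\text{for $x$ in group $i$}.$$
Let $T=2^L$ be the least power of two exceeding $2H/\rho$, and put
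$$\iota=\log\frac{2SAKT}{\delta},\qquad \theta=\frac{\eta}{2L},\qquad \alpha=\frac\theta{24},\qquad t_j=2^j\lfloor t/2^j\rfloor .$$

> **Algorithm 1** Planning from tables
>
> 1. Estimate each $c_x$ by its sample mean $\bar c_x$ over $\lceil2\iota/\eta^2\rceil$ tables. Set $\hat c_x=(\bar c_x-\eta h_k/2)/\rho$ and $W_0\equiv0$.
> 2. For $t=0,\dots,T-1$:
>    - If $t\ge1$, let $b$ be the largest power of two dividing $t$, and let $D_t=W_t-W_{t-b}$. In groups with $b\le\tau_x$, set $\widehat D_t(x)=0$. In each other group, take $\lceil2L\iota b/(\alpha\tau_x)\rceil$ pairs of fresh tables, and replace each next state by $\dagger$ with probability $1-\gamma^k$, using fresh coins. Let $\widehat D_t(x)$ be the average over pairs of
>    $$Y=\frac{Z+Z'}2+\frac{\alpha(Z-Z')^2}{2b},$$
>    where $Z,Z'$ are the values of $D_t$ at the two next states for $x$.
>    - Set $u_t(x)=3\tau_x+\sum_{0\le j<L:\ t_j\ne t_{j+1}}\widehat D_{t_j}(x)$.
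>    - At each state $s$, let $x_t(s)$ maximize $u_t(x)-\hat c_x$ over the allowed triples at $s$. If this maximum exceeds $W_t(s)-1$, *raise* $s$ by setting $W_{t+1}(s)=W_t(s)+1$. Otherwise set $W_{t+1}(s)=W_t(s)$.
>    - Set $W_{t+1}(\dagger)=t+1$.
> 3. Define $\Phi_t=W_t+\theta\sum_{j=1}^L2^{-j}(W_t-W_{t_j})^2$. Let $t(s)$ maximize $\Phi_t(s)$ over the rounds in which $s$ was raised. Output the policy that plays $x_{t(s)}(s)$ at $s$, choosing arbitrarily if $s$ was never raised.

**Lemma 3.** *For $\epsilon\in(0,H]$, Algorithm 1 uses a deterministic number $O(\Lambda^4H^3/(\ell_i\epsilon^2))$ of tables from group $i$. With probability at least $1-\delta$, its output is $\epsilon$-optimal among policies that use allowed delays.*

### 4.3 Analysis

Proofs are in Appendix A. We begin with model estimation in the uniform design. Let $\widehat P$ and $\widehat G$ be the empirical averages of the samples given by Lemma 2(1).

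**Theorem 1.** *Let $\lambda_k=\log(3SAk(k+1)/\delta)$. With probability at least $1-\delta$, for all $(s,a,k)$,*
$$\|\widehat P_{a,k}(\cdot|s)-P_{a,k}(\cdot|s)\|_1\le2\sqrt{\frac{S+\lambda_k}{nk}},\qquad |\widehat G-G|(s,a,k)\le h_k\sqrt{\frac{\lambda_k}{nk}}.$$
*For a single fixed $k$, one may replace $\lambda_k$ by $\log(3SA/\delta)$. Conversely, let $S\ge4$, $\delta\le1/16$ and $k\in\mathcal K$. For every estimator there is an MDP in which, with probability greater than $\delta$,*
$$\max_{s,a}\|\widehat P_{a,k}(\cdot|s)-P_{a,k}(\cdot|s)\|_1\gtrsim\min\left\{1,\sqrt{\frac{S+\log(A/\delta)}{nk}}\right\}.$$

Each delay is thus estimated at the optimal rate, up to a universal constant. The maximum error over all triples, which is the quantity in Lemma 3 of Zhou et al., is $O(\sqrt{(S+\log(A/\delta))/n})$. This is also optimal, and it does not involve $K$.

Our main result concerns policy learning.

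**Theorem 2.** *For $\epsilon\in(0,H]$, there is an $(\epsilon,\delta)$-correct learner that makes*
$$O\left(\frac{SAH^3}{\ell\,\epsilon^2}\,d\Lambda^4\right)$$
*nonadaptive queries. Conversely, let $S,A\ge3$, $\delta\le1/16$ and $\epsilon\le c_0H$, where $c_0>0$ is universal. For every $C$ and $K$, every $(\epsilon,\delta)$-correct learner, even an adaptive one, makes*
$$\Omega\left(\frac{SAH^3}{\ell\,\epsilon^2}\log\frac1\delta\right)$$
*queries in expectation in some MDP.*

Call a learner *timing-naive* if it is $(\epsilon,\delta)$-correct whenever each triple has an arbitrary law for $(s',g)$ with $g+C\in[0,h_k]$. Such a learner cannot rely on $P_{a,k}=P_a^k$.

**Proposition 1.** *Under the conditions of the lower bound in Theorem 2, if $C\le\min\{K,H\}/16$, every timing-naive learner makes $\Omega(SAH^3\epsilon^{-2}\log(1/\delta))$ queries in expectation in some such environment.*

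Up to logarithms, timing awareness therefore saves a factor of at least $1+C$ in this range. The saving has order $K$ when $C=K/16$ and $K\le H$.

We now return to the uniform design.

**Theorem 3.** *Fix $\beta\in(0,1)$, and define*
$$\ell_{\rm u}=\begin{cases}\min\{1+C,K^2\},& C\le(1-\beta)(H-1),\\ K\min\{K,H\},& C\ge(1+\beta)H.\end{cases}$$
*Let $S,A\ge3$, $\delta\le1/16$ and $\epsilon\le c_\beta H$. The least number of sweeps that admits an $(\epsilon,\delta)$-correct learner is*
$$n^*=\widetilde\Theta\left(\left\lceil\frac{H^3}{\ell_{\rm u}\,\epsilon^2}\right\rceil\right).$$
*Here $c_\beta>0$ and the hidden constants depend only on $\beta$. For $C$ between the two ranges, the first expression gives an upper bound and the second a lower bound.*

For example, when $K$ is of order $H$, the requirement falls from $H^2/\epsilon^2$ sweeps to $\lceil H/\epsilon^2\rceil$ as $C$ crosses $H$. Below the threshold, a policy may depend on a one-step transition that no longer delay reveals. Above it, short delays are never needed.

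Theorems 2 and 3 also hold for the criterion $\|Q^*-Q^\pi\|_\infty\le\epsilon$ of Zhou et al. (see the end of Appendix A.6).

## 5 DISCUSSION

The value of timing awareness depends on how the data are collected. Algorithm 1 applied to unspliced sweeps is timing-naive, because Lemma 1(1)–(2) and Lemma 3 do not use $P_{a,k}=P_a^k$. It needs $\widetilde O(H^3/(\ell\epsilon^2))$ sweeps. By Theorem 3, this is already optimal up to logarithms when $C\le\min\{K,(H-1)/2\}$. In that range, the gain comes from changing the design: querying only powers of two saves a factor $K$ over full sweeps, up to logarithms.

We have not determined the exact logarithmic factors in Theorems 2 and 3, or the shape of the transition within the window around $C=H$. All results assume a generative model, and online exploration is not addressed.

## A Proofs for Section 4

We use two elementary facts: $h_k/k$ is nonincreasing, and $h_k\ge H(1-e^{-k/H})\ge\min\{k,H\}/2$.

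### A.1 Proof of Lemma 1

(1) On every trajectory, $\sum_i\gamma^{k_0+\dots+k_{i-1}}h_{k_i}=H$. The gross reward minus the surcharge equals $g+Ch_k/h_K$, and its mean is $2h_k-c_x$. Summing gives both identities. Surcharges are nonnegative, so $U^*\le H$. Always choosing delay $K$ incurs no surcharge, so $U^*\ge0$.

(2) The first inequality follows from $G(x)+C\le h_k$. With $\phi=h_k/h_K\in(0,1]$,
$$h_k+C_k=\phi h_K+(1-\phi)C\ge\min\{h_K,C\}.$$
Also $h_k\ge1$. Hence $h_k+C_k\ge\min\{h_K,\max\{1,C\}\}\ge\max\{1,\ell/2\}$.

(3) For long $k$, we have $h_k\ge(k/K)h_K\ge\beta\min\{K,H\}/4$. For short $k$,
$$C_k=C\gamma^k\,\frac{h_{K-k}}{h_K}\ge C\gamma^k(1-\beta/2).$$
Thus $h_k+C_k\ge(1-\gamma^k)H+\gamma^kC/2\ge\min\{H,C/2\}$.

If $C\ge(1+\beta)H$, the same display gives $C_k\ge\gamma^kH$. In the Bellman equation for $U^*\in[0,H]$, the action value of a short $(a,k)$ is then at most its expected gross reward. This is at most the expected gross reward of $(a,K)$, which is at most the action value of $(a,K)$. So a long delay attains the maximum at every state. □

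### A.2 Proof of Lemma 2

In a splice, $s_{i-1}$ is determined by the answers with delays $j_1,\dots,j_{i-1}$. These are independent of all answers with delay $j_i$. Given the past, $(s_i,g_i)$ therefore has the law of a query at $(s_{i-1},a,j_i)$. By the Markov property, the splice has the law of a query at $(s,a,k)$. Splices built from disjoint sets of delays are independent.

(1) Use the disjoint sets $\{k\}$ and $\{j,k-j\}$ for $1\le j<k/2$.

(2) Query the delays $1,2,\dots,2^{d-1}$, and splice according to the binary expansion of each $k$.

(3) If $k_0<4d^2$, use the sweep itself. Otherwise let $m=\lfloor k_0/(4d^2)\rfloor\ge k_0/(8d^2)$. Choose pairwise disjoint pairs of integers
$$\{b_{r,i},\,b_{r,i}+2^i\},\qquad 1\le r\le m,\quad 0\le i<d,\quad 1\le b_{r,i}\le4md.$$
A greedy choice succeeds: fewer than $2md$ integers have been used at any stage, and each excludes at most two values of $b_{r,i}$.

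Put $B_r=\sum_ib_{r,i}\le4md^2\le k_0$. For $k_0\le k\le K$, we have $0\le k-B_r<2^d$. The binary digits of $k-B_r$ select one member of each pair with index $r$, and the selected members sum to $k$. In particular they all lie in $\mathcal K$. Splicing them defines table $r$. Different tables use disjoint sets of delays. □

### A.3 Proof of Lemma 3

**Number of tables.** There are $T/(2b)$ rounds with block length $b$. If $b>\tau_x$, each uses at most $8L\iota b/(\alpha\tau_x)$ tables. Since $T\le4H/\rho$, summing over at most $L$ block lengths gives
$$\frac{4L^2\iota T}{\alpha\tau_x}\le\frac{768L^3\iota H}{\eta^2\ell_i}.$$
Step 1 uses no more than this, and $L,\iota=O(\Lambda)$.

For the rest of the proof, $c_x$, $J^\pi$ and $J^*$ are measured in units of $\rho$, and $J^*$ is the optimum over allowed delays. Because $K$ is allowed,
$$J^*\le2H/\rho<T,\qquad 1\le\tau_x\le\eta c_x. \tag{2}$$
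Every label is nondecreasing and increases by at most one per round. We write $p_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of $f$ under $p_x$.

**Step 1: concentration.** Hoeffding's inequality and Lemma 1(2) give, except with probability $2e^{-\iota}$ for each $x$,
$$(1-\eta)c_x\le\hat c_x\le c_x. \tag{3}$$

Consider a round $t$ in which $\widehat D_t(x)$ is computed from $m$ pairs, and condition on all earlier tables and coins. Then $D_t$ is a fixed function with values in $[0,b]$. Put $\sigma^2=\mathrm{Var}_x(D_t)$. We have $\mathbb EY=p_xD_t+\alpha\sigma^2/b$. Also $Y$ lies between $Z$ and $Z'$, so
$$\mathrm{Var}(Y)\le\mathbb E(Y-p_xD_t)^2\le2\sigma^2.$$
By Bernstein's inequality, except with probability $2e^{-\iota}$,
$$|\widehat D_t(x)-\mathbb EY|\le2\sigma\sqrt{\frac\iota m}+\frac{2b\iota}{3m}\le\frac{\alpha\sigma^2}b+\frac{2b\iota}{\alpha m}\le\frac{\alpha\sigma^2}b+\frac{\tau_x}L.$$
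Consequently,
$$-\frac{\tau_x}L\le\widehat D_t(x)-p_xD_t\le\frac{\tau_x}L+\frac{2\alpha\sigma^2}b. \tag{4}$$
There are at most $SAKT$ events in (3) and (4). All of them hold with probability at least $1-\delta$, and we assume so from now on. This union bound needs no independence within a table.

Fix $t<T$, and define
$$z_j=W_t-W_{t_j}\in[0,2^j],\qquad \Sigma_t(x)=\sum_{j=1}^L2^{-j}\mathrm{Var}_x(z_j).$$
Then $z_0=0$ and $z_L=W_t$. If $t_j\ne t_{j+1}$, then $t_j$ is an odd multiple of $2^j$ and $D_{t_j}=z_{j+1}-z_j$. These differences sum to $W_t$. The skipped ones contribute between $0$ and $\sum_{2^j\le\tau_x}2^j\le2\tau_x$ to $p_xW_t$. Moreover,
$$\sum_{j<L}2^{-j}\mathrm{Var}_x(z_{j+1}-z_j)\le\sum_{j<L}2^{1-j}\big(\mathrm{Var}_x(z_{j+1})+\mathrm{Var}_x(z_j)\big)\le6\Sigma_t(x).$$
Summing (4) and using $12\alpha=\theta/2$ gives
$$0\le u_t(x)-p_xW_t\le4\tau_x+\tfrac\theta2\Sigma_t(x). \tag{5}$$

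**Step 2: optimism.** We claim that for every $t\le T$ and every allowed triple $x$ at $s$,
$$W_t(s)\ge p_xW_t-\hat c_x. \tag{6}$$
This holds at $t=0$ because $\hat c_x\ge0$. In each round the right side grows by at most one, so (6) persists if $s$ is raised. If $s$ is not raised, (5) gives
$$W_{t+1}(s)=W_t(s)\ge u_t(x)-\hat c_x+1\ge p_xW_{t+1}-\hat c_x.$$
This proves (6). Iterating it along an optimal policy, with $\hat c_x\le c_x$ and $W_t(\dagger)=t$, yields
$$W_t(s)\ge t-J^*(s). \tag{7}$$
By (2), $W_T(s)>0$. Thus every state is raised at least once.

**Step 3: the score absorbs the variance.** Suppose $s$ is raised in round $t$. Let $x=x_t(s)$ and $\zeta=W_t(s)-p_xW_t+\hat c_x$. By (6), the raising rule and (5),
$$0\le\zeta\le1+4\tau_x+\tfrac\theta2\Sigma_t(x).$$
Applying (6) at time $t_j$ gives $z_j(s)-p_xz_j\le\zeta$. Since $y^2-y'^2\le2y(y-y')$ for all real $y,y'$,
$$z_j(s)^2\le(p_xz_j)^2+2^{j+1}\zeta=p_x(z_j^2)-\mathrm{Var}_x(z_j)+2^{j+1}\zeta.$$
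Insert this into the definition of $\Phi_t$. Using $1+2\theta L\le2$, we obtain
$$\Phi_t(s)\le p_x\Phi_t-\hat c_x+2\zeta-\theta\Sigma_t(x)\le p_x\Phi_t-\hat c_x+2+8\tau_x. \tag{8}$$

**Step 4: a stationary policy.** Define $\Psi=\max_{0\le t<T}\Phi_t$ pointwise, including at $\dagger$. We claim that
$$\Psi(s)\le\Phi_{t(s)}(s)+2. \tag{9}$$
Fix $t<T$. If $s$ was not raised before round $t$, then $\Phi_t(s)=0$. Otherwise, let $t'<t$ be the last round before $t$ in which it was raised. Then $W_t(s)=W_{t'}(s)+1$ and $W_{t_j}(s)\ge W_{t'_j}(s)$. So each $z_j(s)$ is at most one larger at time $t$ than at time $t'$, and its square is at most $2^{j+1}$ larger. Hence $\Phi_t(s)\le\Phi_{t'}(s)+1+2\theta L$, which proves (9).

Let $\pi$ be the output, and $x$ its choice at $s$. Combining (8), (9), (2) and (3),
$$\Psi(s)\le p_x\Psi-\hat c_x+12\tau_x\le p_x\Psi-(1-13\eta)c_x.$$
Every decision terminates the process with probability at least $1-\gamma$. Iterating therefore gives
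$$(1-13\eta)J^\pi(s)\le\Psi(\dagger)-\Psi(s).$$
Now $\Psi(\dagger)\le T-1+\theta\sum_{j=1}^L2^j\le T-1+\eta T$. By (7), $\Psi(s)\ge W_{T-1}(s)\ge T-1-J^*(s)$. Thus $(1-13\eta)J^\pi\le J^*+\eta T$.

In the original units, $J^*\le2H$ and $\rho T\le4H$, so
$$J^\pi-J^*\le\frac{30\eta H}{1-13\eta}\le\epsilon.$$
Lemma 1(1) completes the proof. □

### A.4 Proof of Theorem 1

**Upper bound.** Each triple has $m\ge nk/2$ independent samples. Hoeffding's inequality and a union bound over subsets of states give
$$\Pr\big(\|\widehat P_{a,k}(\cdot|s)-P_{a,k}(\cdot|s)\|_1>\xi\big)\le2^Se^{-m\xi^2/2}.$$
The stated transition bound therefore fails with probability at most $e^{-\lambda_k}$. By Hoeffding's inequality, the reward bound fails with probability at most $2e^{-\lambda_k}$. Sum over the triples, using $\sum_k1/(k(k+1))\le1$. For a single $k$, sum only over $(s,a)$. The bound stated after the theorem follows from $\lambda_k/k\le1+\log(6SA/\delta)$.

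**Lower bound.** Take a source state and $2m$ leaves, where $m=\lfloor(S-2)/2\rfloor$. The remaining states are absorbing, and all rewards are zero. Under action $a$, the source is left with probability $1/k$ per step, for a leaf drawn from $\mu_a$. Each leaf is left with probability $1/k$ per step, for a fixed absorbing state.

After $j$ steps from the source, leaf $i$ has probability $\omega_j\mu_a(i)$, where
$$\omega_j=\frac jk\Big(1-\frac1k\Big)^{j-1},\qquad \sum_{j\ge1}\omega_j=k,\qquad \omega_k\ge1/e,$$
with $0^0=1$. No other probability depends on $\mu_a$.

For $\sigma\in\{\pm1\}^m$ and $\xi\le1/2$, let $\mu^\sigma$ give masses $(1\pm\sigma_i\xi)/(2m)$ to the $i$th pair of leaves. Then
$$\mathrm{KL}(\mu^\sigma\|\mu^{\sigma'})\le\xi\log\frac{1+\xi}{1-\xi}\le4\xi^2.$$
Changing $\mu_a$ from $\mu^\sigma$ to $\mu^{\sigma'}$ thus changes the law of the data by KL divergence at most $4nk\xi^2$. If $\sigma$ and $\sigma'$ differ in at least $m/8$ coordinates, the $k$-step rows at the source are at $\ell_1$ distance at least $\xi/(4e)$. An estimate with error below $\xi/(8e)$ distinguishes them. We apply two standard testing bounds (Tsybakov, 2009, Chapter 2).

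First, suppose $m\ge32$. The Varshamov–Gilbert bound gives at least $2^{m/8}$ sign vectors at pairwise distance at least $m/8$. Vary one action over these, with $\xi^2=\min\{1/4,m/(200nk)\}$. By Fano's inequality, the average probability of misidentification is at least
$$1-\frac{4nk\xi^2+\log2}{(m/8)\log2}>\frac12.$$

Second, for any $m\ge1$, choose $\sigma=\pm(1,\dots,1)$ uniformly and independently for each action. Take $\xi^2=\min\{1/4,\log(A/(8\delta))/(4nk)\}$. By the Bretagnolle–Huber inequality, the Bayes error for each sign is at least $\frac14e^{-4nk\xi^2}\ge2\delta/A$. The posterior is a product over actions. All signs are therefore guessed correctly with probability at most $(1-2\delta/A)^A<1-\delta$.

Finally, $\log(A/(8\delta))\ge\frac14\log(A/\delta)$, and $S\lesssim\log(A/\delta)$ when $m<32$. The larger of the two bounds gives the claim. □

### A.5 Proofs of the upper bounds in Theorems 2 and 3

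For Theorem 2, run Algorithm 1 with one group, floor $\ell/2$, and the tables of Lemma 2(2).

For Theorem 3, use the short and long groups of Lemma 1(3), with separate sweeps for each. The long group has floor $\max\{1,\beta\min\{K,H\}/4\}$. By Lemma 2(3), each sweep supplies at least $\beta K/(16d^2)$ of its tables. It therefore needs
$$\left\lceil O\left(\frac{d^2\Lambda^4H^3}{\beta^2K\min\{K,H\}\,\epsilon^2}\right)\right\rceil$$
sweeps. If $C\ge(1+\beta)H$, delete the short delays, and we are done.

Otherwise $C<2H$, and the short group, if nonempty, has floor $\max\{1,C/2\}\ge(1+C)/3$. Using each sweep as one table, it needs $O(\Lambda^4H^3/((1+C)\epsilon^2))$ sweeps. In this case $K\min\{K,H\}\ge\min\{K^2,(1+C)/3\}$, so the total is as claimed. □

### A.6 Proofs of the lower bounds in Theorems 2 and 3, and of Proposition 1

By Lemma 1(1), we may measure suboptimality with $U$. In this subsection, action values refer to the Bellman equation for $U^*$.

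**Instances.** Take $\lfloor(S-1)/2\rfloor$ pairs of states $(f_i,y_i)$. All other states are absorbing with zero reward, and one of them is called $\bot$. Action $0$ is *safe*, and actions $1,\dots,A-1$ are *risky*.

The reward at $f_i$ is zero, and the safe action stays there. Risky action $a$ moves from $f_i$ to $\bot$ with *failure probability* $q_{i,a}$, and otherwise moves to $y_i$. A decision $(f_i,a,k)$ with $a\ge1$ is a *gamble*. There are four types of behavior at $y_i$.

| Type | Condition | $w$ | Safe action at $y_i$ | Risky actions at $y_i$ |
|---|---|---|---|---|
| I | $C\le H/64$ | $\max\{1,\lceil32C\rceil\}$ | reward 1; to $f_i$ with probability $1/w$, else stay | reward 0; to $\bot$ |
| II | $K\le H$ | $K$ | as in I | reward 0; stay |
| III | none | $H$ | reward 1; stay | reward 1; stay |
| IV | $C\le(1-\beta)(H-1)$ | $H$ | reward 1; stay | reward 0; to $\bot$ |

In all types $w\le H$. Set $(q,v)=(w/(2H),\,H/80)$ in types I–III, and $(q,v)=(\beta/2,\,\beta H/4)$ in type IV. Then $q\le1/2$. Put
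$$\Delta=20w\epsilon/v^2.$$
The assumed upper bound on $\epsilon/H$ is chosen so that $\epsilon\le v/2$ and $\Delta\le q/4$.

Suppose that all failure probabilities at $f_i$ are at most $q$, and that one *best* risky action has a failure probability at least $\Delta$ below all others. We verify three properties.

- **(a)** $U^*(f_i)\ge v$.
- **(b)** $U^\pi(f_i)\le w\nu$ for every $\pi$, where $\nu$ is its expected discounted number of gambles from $f_i$.
- **(c)** Every gamble with a non-best action has action value at most $U^*(f_i)-\Delta v/4$.

*Proof of (a).* All policies below use delay $K$ at $\bot$, and so pay nothing there. In types I and II, a *cycle* runs from one decision at $f_i$ to the next. Suppose its expected discounted net reward is at least $r>0$, and its expected length given survival is at most $m$. The renewal equation, with $1-\gamma^t\le t/H$, gives
$$U^\pi(f_i)\ge\frac{r}{q+m/H}.$$
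Playing safe from $y_i$ earns expected discounted reward $1/(1-\gamma+\gamma/w)\ge w/2$ before the return to $f_i$.

In type I, gamble with delay one, and play safe at $y_i$ with delay $\min\{K,w\}$. If this delay is $K$, there is no surcharge at $y_i$. Otherwise each decision at $y_i$ returns to $f_i$ with probability at least $1/2$. The expected surcharges in a cycle are thus at most $3C\le3w/32$. We may take $r=w/8-3w/32=w/32$ and $m=2w$, which gives $H/80$.

In type II, always use delay $K$, gambling at $f_i$ and playing safe at $y_i$. Since $\gamma^K\ge1/4$, we may take $r=w/16$ and $m=3w$. This gives $H/56$.

In type III, always using delay $K$ earns at least $(1-q)\gamma H\ge H/4$.

In type IV, gamble with delay one and then play safe with delay $K$. This earns at least $(1-\beta/2)(H-1)-C\ge\beta H/4$.

*Proof of (b).* Reward is earned only at $y_i$, and each entry to $y_i$ requires a new gamble. In types I and II, each rewarded step leaves $y_i$ with probability $1/w$. In types III and IV, the total discounted reward after a gamble is at most $H=w$. Surcharges only reduce the value.

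*Proof of (c).* The action value of gamble $(a,k)$ is $-C_k+(1-q_{i,a})\Gamma_k$, where $\Gamma_k$ does not depend on $a$. If $a^*$ is best and $a\ne a^*$, put $\kappa=(1-q_{i,a})/(1-q_{i,a^*})\le1-\Delta$. Since $C_k\ge0$, this value is at most $\kappa$ times that of $(a^*,k)$. It is therefore at most $(1-\Delta)U^*(f_i)\le U^*(f_i)-\Delta v$.

**A good policy identifies the best action.** Let $\pi$ be $\epsilon$-optimal at $f_i$. By (a) and (b), $\nu\ge v/(2w)$. Let $\phi$ be the probability under $\pi(\cdot|f_i)$ of a non-best action, conditional on gambling. Telescoping the Bellman equation expresses $U^*-U^\pi$ as the expected discounted sum of action gaps. By (c),
$$\epsilon\ge\nu\phi\,\frac{\Delta v}4\ge\frac{\phi\Delta v^2}{8w}=\frac52\phi\,\epsilon.$$
Hence $\phi<1/2$: the best action receives a strict majority of the gambling probability.

**Change of measure.** In the base instance, set $q_{i,1}=q-\Delta$ and $q_{i,a}=q$ for $a\ge2$. For each $i$ and $a\ge2$, form an alternative by lowering only $q_{i,a}$ to $q-2\Delta$. Let $E$ be the event that action $1$ receives the strict majority at $f_i$. For a correct learner, $E$ has probability at least $1-\delta$ in the base instance and at most $\delta$ in the alternative.

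Only the queries $(f_i,a,k)$ change their law. Each is a function of a single failure indicator, so its KL divergence is at most
$$\mathrm{kl}(q,q-2\Delta)\le\frac{4\Delta^2}{(q-2\Delta)(1-q+2\Delta)}\le\frac{16\Delta^2}q.$$
In types I and IV, the divergence is zero for $k\ge2$, since the answer is always $(\bot,-C)$.

Let $N_x$ count the queries at $x$, and let $\mathrm{KL}_x$ be the divergence between the two laws of such a query. For any adaptive learner that stops almost surely, Lemma 1 of Kaufmann et al. (2016) gives
$$\sum_x\mathbb E_{\rm base}[N_x]\,\mathrm{KL}_x\ge\mathrm{kl}\big(\Pr\nolimits_{\rm base}(E),\Pr\nolimits_{\rm alt}(E)\big)\ge\log\frac1{2.4\delta}.$$
The expected number of queries at $(f_i,a)$ with nonzero divergence is thus at least
$$M=\frac{q\,v^4}{6400\,w^2\epsilon^2}\log\frac1{2.4\delta}. \tag{10}$$
In types I–III, $M\gtrsim H^3\log(1/\delta)/(w\epsilon^2)$. In type IV, $M\gtrsim\beta^5H^2\log(1/\delta)/\epsilon^2$.

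**Theorem 2.** Use type III if $\ell\ge H/64$. Otherwise use type II if $\ell=K$, and type I if $\ell=1+C$. In each case $w\le64\ell$. Sum (10) over the at least $SA/12$ pairs $(i,a)$ with $a\ge2$. □

**Theorem 3.** A sweep contains $SAK$ queries, and $\ell\le\min\{K,H\}$. So for every $C$, Theorem 2 gives
$$n\gtrsim\frac{H^3}{K\min\{K,H\}\,\epsilon^2}.$$
In particular $n\ge1$. Now suppose $C\le(1-\beta)(H-1)$. Use type I if $C\le H/64$, and type IV otherwise. Only the $n$ delay-one queries at $(f_i,a)$ have nonzero divergence. Hence $n\ge M\gtrsim\beta^5H^3/((1+C)\epsilon^2)$. Together, the two bounds give the claim. □

**Proposition 1.** Put $K'=\min\{K,\lfloor H\rfloor\}$, so that $C\le K'/8$. Set $w=K'/8$, $q=K'/(2H)$ and $v=H/12$, and define $\Delta$ as before. Use $S-1$ states $f_i$ and the absorbing zero-reward state $\bot$.

Every triple $(f_i,a,k)$ with $K'/2\le k\le K'$ is now a gamble, with its own parameter $q_{i,a,k}\le q$. Its gross reward is $w+C_k\le K'/4\le h_k$. It returns to $f_i$ with probability $\gamma^{K'-k}(1-q_{i,a,k})$, and otherwise moves to $\bot$. All other triples have zero gross reward and move to $\bot$.

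A gamble has net reward $w$ and action value
$$w+\gamma^{K'}(1-q_{i,a,k})\,U^*(f_i).$$
Thus (b) holds, and $U^*(f_i)\ge w/(q+K'/H)=v$ gives (a). Since $\gamma^{K'}\ge1/4$, property (c) holds with pairs $(a,k)$ in place of actions.

Each query is a randomized function of a single Bernoulli$(q_{i,a,k})$ variable, so the same divergence bound applies. The argument leading to (10) now requires $M\gtrsim H^3\log(1/\delta)/(K'\epsilon^2)$ expected queries at every gamble except one per state. There are $\Omega(SAK')$ such gambles, which proves the proposition. □

**The $Q$-function criterion.** Let $Q^\pi(s,a,k)=G(s,a,k)+\gamma^kP_{a,k}(\cdot|s)V^\pi$, and define $Q^*$ likewise from $V^*$. Then $\|Q^*-Q^\pi\|_\infty\le\gamma\|V^*-V^\pi\|_\infty$, so the upper bounds carry over. In types I–IV,
$$(Q^*-Q^\pi)(f_i,0,1)=\gamma\,(V^*-V^\pi)(f_i).$$
The lower bounds of Theorems 2 and 3 use accuracy only at the states $f_i$. They therefore carry over with $\epsilon$ replaced by $2\epsilon$.
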